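# Optimal Classifier Guidance without an Expert: An Equivalence with Optimistic Online Learning under Resets and One-Step Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier guidance solves KL-regularized reward maximization once the optimal classifier is known. That classifier can be as small as $e^{-\eta R_{\max}}$, where $\eta$ is the guidance strength and $R_{\max}$ the reward range, so labelling it with ordinary roll-outs can take exponential time. We characterize when this cost is avoidable. We consider discrete-time samplers that can be restarted at any state and that have polynomial one-step coverage or explicit transition lists. For every family of such problems, optimal sampling from every state and at every strength up to $\eta$ takes polynomial time **if and only if** the optimal classifiers have an efficient optimistic online learner. This learner may query the true classifier, but must never substantially underestimate it. Our reduction answers its queries using only the base model and the reward.

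A variant of the reduction gives polynomial-time guidance when the log-classifiers are, up to inverse-polynomial error on a large enough ball, one-hidden-layer networks with separated directions and smooth activations that are affine outside a bounded interval. The weights and activations are unknown. With a single such unit, algorithms that query the reward only within the typical radius of the base model need exponentially many queries. We also treat masked diffusion with nearly sparse, low-order log-classifiers.

## 1 Introduction

A pre-trained diffusion model can be steered toward high reward by a small classifier. Oertell et al. (2025) propose SLCD, which trains this classifier in the manner of DAgger (Ross et al., 2011). It rolls in with the current guidance, rolls out with the base model, and refits on all data so far. Their aim is to show that supervised learning reaches the global optimum without paying for a density ratio of size $e^{\eta R_{\max}}$.

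DAgger has an expert who labels each state, and SLCD does not. A roll-out estimates the classifier up to an additive error, while guidance depends on its logarithm. The SLCD theorem bridges this gap by assuming that classifier error controls guidance error pointwise. The sufficient conditions in its appendix bring back factors $e^{2\eta R_{\max}}$ and $e^{4\eta R_{\max}}$.

This leaves a basic question: *which supervised learning problem must be solved to obtain optimal guidance in polynomial time?* We answer it for discrete-time samplers with arbitrary resets and one-step coverage.

**An equivalence (Theorem 1).** Efficient guidance, from every state and at every strength, is equivalent to efficient *optimistic* online learning with an expert. It is also equivalent to imitating optimal demonstrations accurately from every state. For learners of these kinds, the expert can therefore be removed at polynomial cost. No function class is assumed. Without optimism the reduction fails, even for a learner that makes only one mistake (Proposition 3).

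**Classifiers with a trained hidden layer (Theorem 4).** The reduction preserves running time, so query-learning algorithms become guidance algorithms. We obtain one for one-hidden-layer networks, under a separation condition and near-realizability on a large ball. Its training states lie far from the data. Proposition 5 shows that this is necessary.

**Discrete diffusion (Theorem 6).** For masked diffusion, we allow any base model whose log-classifiers are close to sums of a few low-order interactions at unknown positions.

The main tool is a particle filter that checks its own classifier. Given an optimistic classifier, it returns either an arbitrarily accurate label or a state where the classifier is probably too high. We use the classifier at each guidance strength to label the next strength.

## 2 Related Work

SLCD builds on Q♯ (Zhou et al., 2025). Sahu et al. (2026) bound guidance error by cross-entropy for smooth classifiers. Suchkov (2026) obtains rates for estimating guidance, with constants that depend on how small the tilting weight can be. Reward tilting is computationally hard in general (Moitra et al., 2026).

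Two earlier results are closest to ours. Foster et al. (2025) replace sequence-level coverage by token-level coverage when the optimal regularized value is linear in known features. Awasthi et al. (2025) alternate annealing, learning and correction, assuming that the learned generative model covers each target. Both give sufficient conditions. Ours is also necessary, for an arbitrary family of problems.

Several ingredients are classical. Sampling from crude value estimates goes back to Sinclair and Jerrum (1989). Rohatgi et al. (2025) and Golowich et al. (2026) develop it for guided generation with a *given* value function. Jerrum et al. (2004) refine weights along a cooling schedule. Impagliazzo and Wigderson (1998) answer a learner's queries using a hypothesis learned on smaller instances, and our reduction is a noisy, online analogue of their argument. Our learning model follows Angluin (1988).

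Huang et al. (2021) treat two-layer networks in unregularized RL, under completeness or conditions such as deterministic dynamics. Our network learner uses the idea of reading gradient changes along a random line (Milli et al., 2019; Chen et al., 2021). Liu (2025) learns separated sums of ridge functions from noisy queries by a Fourier method. We include a short proof of the uniform bound we need, and do not claim query learnability of these networks as new. Our lower bounds adapt standard hidden-point and hidden-cap constructions (see Dong et al., 2021).

## 3 Preliminaries

### 3.1 Diffusion models

The base sampler, or **prior**, is a Markov chain $Z_0,\dots,Z_H$. A state includes its step index. The state $Z_0$ is fixed, and any initial noise is drawn in the first transition. Write $P_z$ for the path law started at $z$.

An algorithm may call the prior at any nonterminal state $z$. It receives a finitely supported measure $\nu_z$ whose expectation is the transition law. There are two cases.

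- *Sampling access:* $\nu_z$ is the point mass at a fresh successor.
- *List access:* $\nu_z$ is the whole transition law. This is available for masked diffusion that reveals one position per step.

### 3.2 Controllable generation

Guiding by a function $U$ means reweighting each transition $z\to z'$ by $e^{U(z')}$ and normalizing. For small Gaussian steps, the first-order form of this operation is the usual shift along $\nabla U$.

### 3.3 Reward guided generation

The reward $r\in[-R_{\max},0]$ can be queried at any terminal state. Put $\Lambda=\eta R_{\max}$, and assume $\Lambda\ge1$. For $0\le\beta\le\eta$, define the optimal classifier, its logarithm and the optimal path law by

$$
v_\beta(z)=\mathbb E_z\,e^{\beta r(Z_H)},\qquad V_\beta=\ln v_\beta,\qquad
\frac{dP_{\beta,z}}{dP_z}=\frac{e^{\beta r(Z_H)}}{v_\beta(z)}.
$$

Guiding by $V_\beta$ produces $P_{\beta,z}$. If $q$ is the prior's output law, the output law of $P_{\eta,Z_0}$ is $p^\star\propto q\,e^{\eta r}$, which maximizes $\mathbb E_p r-\eta^{-1}\mathrm{KL}(p\|q)$. We will use

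$$
V_{\beta'}\le V_\beta\le V_{\beta'}+1\qquad\text{when }0\le\beta'-\beta\le 1/R_{\max}. \tag{1}
$$

A *family* is any set of prior–reward instances. Each instance has a known size $n\ge2$ that bounds $H$, $\Lambda$, the size of a state, the number of atoms of $\nu_z$, and the constant $C$ of Assumption 1 below. Algorithms and polynomial bounds may depend on the family, but not on its hidden instance. Elementary real operations and oracle calls have unit cost.

## 4 Algorithm

An **expert up to $\beta$ with tolerance $\tau$** answers each query $(\beta',z)$, $\beta'\le\beta$, with a number within $\tau$ of $V_{\beta'}(z)$. Its errors may be adversarial.

**Definition 1 (optimistic learner).** A learner for $\beta$ with integer budget $M$ interacts with an adaptive adversary. The adversary requests predictions $U$ at states $z$. It may also *complain* about one prediction made since its previous complaint.

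- A prediction takes time at most $M$. It may use the prior and the reward, but not the expert.
- At the start and after each complaint, the learner may train for time $M$, using an expert up to $\beta$ with tolerance $1/M$.
- A complaint is *valid* if $U>V_\beta(z)+\ln M$.

The learner *succeeds* if every prediction is at least $V_\beta(z)-\ln M$ and at most $M$ complaints are valid. It is *efficient* if, given $\beta,J,\delta$, it succeeds on $J$ predictions with probability at least $1-\delta$, with $M=\mathrm{poly}(n,\ln(J/\delta))$.

**One run.** A run at $(\beta,z)$ keeps a list of paths with weights $a_i$ and endpoints $z_i$. It begins with the single path $z$, of weight one. At each remaining step $t<H$ it does the following.

1. Obtain a prediction $U_i$ at each $z_i$, and put $A_t=\sum_i a_ie^{U_i}$.
2. Draw $N$ indices independently, with probabilities $a_ie^{U_i}/A_t$.
3. For each drawn index $i$, call $\nu_{z_i}$ afresh. For each atom $z'$, put the extended path in the new list with weight $A_te^{-U_i}\nu_{z_i}(\{z'\})/N$.

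At the end, let $Y=\sum_i a_ie^{\beta r(z_i)}$. The run **passes** if $\max_tA_t\le16MY$.

We keep one learner $\mathcal L_j$ for each strength $\beta_j=j/R_{\max}$, $0\le j<\lceil\Lambda\rceil$, and initialize them in increasing order. All their expert queries are answered by Algorithm 1.

> **Algorithm 1.** $\mathrm{Simulate}(\beta,z)$
>
> 1. If $\beta=0$ or $z$ is terminal, answer directly. Otherwise choose $j$ with $\beta_j<\beta\le\beta_j+1/R_{\max}$.
> 2. Perform a run at $(\beta,z)$ using the predictions of $\mathcal L_j$.
> 3. If it passes, return $\ln Y$ and a path drawn with probability proportional to $a_ie^{\beta r(z_i)}$.
> 4. Otherwise take the step $t$ maximizing $A_t$. Draw an index from that step with probability $a_ie^{U_i}/A_t$, and complain about $U_i$.
> 5. Let $\mathcal L_j$ train, and return to line 2.

**Remark (why nothing compounds).** Queries of $\mathcal L_j$ involve only learners of smaller index. Label accuracy is set by $N$, so errors are not passed from one strength to the next. Predictions never call the expert, so the costs at different strengths add.

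**Remark (comparison to SLCD).** Both methods retrain on states found by their own guidance. Here the roll-out is guided too, and the learner may ask about states that the sampler never visits.

## 5 Analysis

We need one condition on individual transitions.

**Assumption 1 (one-step coverage).** For every $\beta\le\eta$ and every nonterminal $z$,

$$
\mathbb E\Big[\Big(\int v_\beta\,d\nu_z\Big)^2\Big]\le C\,v_\beta(z)^2 .
$$

With list access this always holds with $C=1$. For a Gaussian step with any mean and covariance $s^2I$, suppose $V_\beta$ is $G$-Lipschitz at the next step. Gaussian concentration and Jensen's inequality give $C=e^{2s^2G^2}$, also if the step is followed by projection onto a ball. Thus $C$ is constant for $s\le1/G$, even when the density ratio of the whole path is exponential.

An **estimator** of $V_\beta$ is a polynomial-time randomized program that, at *every* state, is within $O(\ln n)$ of $V_\beta$ with probability at least $2/3$. It thus knows the classifier up to a polynomial factor. All learners and learned programs may call the prior and the reward. Learned programs have no access to the expert or to demonstrations.

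**Theorem 1.** *For any family satisfying Assumption 1, the following are equivalent. In each statement, $\beta\le\eta$ is an input.*

*(a) **Guidance.** An algorithm using only the prior and the reward, given any $z$ and $\varepsilon$, samples within total variation $\varepsilon$ of $P_{\beta,z}$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

*(b) **Imitation.** A polynomial-time learner that may draw from $P_{\beta,z}$ at states of its choice outputs, with probability at least $2/3$, a polynomial-time sampler within total variation $1/\lceil\Lambda\rceil$ of $P_{\beta,z}$ for every $z$.*

*(c) **Query learning.** A polynomial-time learner with an expert up to $\beta$, of inverse-polynomial tolerance, outputs an estimator of $V_\beta$ with probability at least $2/3$.*

*(d) **Online learning.** There is an efficient optimistic learner.*

The proof is in Appendix A. It also applies when only oracle calls are counted.

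**Remark (weak guidance suffices).** In (c), the learner may instead output an efficient guided sampler $Q_z$ with computable likelihood ratio $dP_z/dQ_z$, such that $\mathrm{TV}(Q_z,P_{\beta,z})\le1-\theta$ for all $z$, where $\theta=1/\mathrm{poly}(n)$. Indeed, $W=e^{\beta r}dP_z/dQ_z$ has mean $v_\beta(z)$ and satisfies $\mathbb E\min\{1,W/v_\beta(z)\}\ge\theta$. Hence $W\ge\theta v_\beta(z)/2$ with probability at least $\theta/2$. With Markov's inequality, the largest of $\lceil4/\theta\rceil$ draws is within a factor $50/\theta$ of $v_\beta(z)$ with probability at least $2/3$.

If each step can be learned separately, one strength is enough.

**Proposition 2.** *Let Assumption 1 hold at $\beta=\eta$. Suppose a polynomial-time learner, given $t<H$ and queries to $V_\eta$ on step-$t$ states with inverse-polynomial tolerance, outputs an estimator on those states with probability at least $2/3$. Then (a) holds at $\beta=\eta$. Here $n$ need not bound $\Lambda$.*

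An ordinary mistake bound cannot replace optimism.

**Proposition 3.** *There is a family with $C=1$ and $\Lambda=2H$ that has both properties below.*

1. *For every $\beta$, a polynomial-time online learner with an expert, when told of its errors, errs by more than $1$ at most once.*
2. *Sampling within total variation $1/2$ of $p^\star$ requires at least $2^H/4-1$ reward queries.*

## 6 Applications

### 6.1 One-hidden-layer networks

For $B,L\ge1$ and $0<\gamma\le1$, let $\mathcal N(m,B,L,\gamma)$ consist of the functions

$$
f(x)=b_0+\langle b,x\rangle+\sum_{i=1}^m\sigma_i(\langle w_i,x\rangle),\qquad x\in\mathbb R^d,
$$

with the following properties.

- The $w_i$ are unit vectors, and $\langle w_i,w_j\rangle^2\le1-\gamma^2$ for $i\ne j$.
- Each $\sigma_i$ is $C^2$, with $|\sigma_i''|\le L$ and $\sigma_i''=0$ outside $[-B,B]$.

The width $m$ may exceed $d$. Tanh, softplus and GELU units have this form up to a truncation error that decays exponentially in $B$.

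**Theorem 4.** *There are an absolute constant $c$ and a polynomial $p$ with the following property. Let the states be $(t,x)$ with $\|x\|\le R$, where $R\ge c\,m^4d^{3/2}B/\gamma$. Let Assumption 1 hold at $\beta=\eta$. Suppose that for each $t<H$, $V_\eta(t,\cdot)$ is uniformly within $\zeta$ of an unknown member of $\mathcal N(m,B,L,\gamma)$.*

1. *If $\zeta\le1/p(d,m,L,R,1)$, one can sample within total variation $\varepsilon$ of $P_{\eta,z}$, for any $z$, in time $\mathrm{poly}(d,m,L,R,H,C,1/\varepsilon)$.*
2. *If $\zeta\le1/p(d,m,L,R,2H/\varepsilon)$, then in time of the same form one can learn, with probability at least $1-\varepsilon$, a function $U$ whose guided chain has output law $\hat p$ satisfying $\mathrm{KL}(\hat p\|p^\star)\le\varepsilon$.*

In part 1, the permitted approximation error does not depend on $\varepsilon$.

The learner queries states far from the origin. The next result shows that this cannot be avoided, even when the prior is known.

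**Proposition 5.** *For every large integer $\eta$, there is a family of instances with a fixed Gaussian-step prior, $R_{\max}=1$ and $d=4\eta$, to which part 1 of Theorem 4 applies with $m=1$ and running time $\mathrm{poly}(\eta,1/\varepsilon)$. Any algorithm whose reward queries have norm at most $2\sqrt d$ needs at least $e^{\eta/8}/4-1$ queries to sample within total variation $1/2$ of $p^\star$.*

In this family, a law with density at most $e^\eta$ relative to the prior puts mass at most $2e^{-\eta}$ outside that ball. Such laws include every roll-in under the optimal guidance for a candidate reward, followed by a prior roll-out.

### 6.2 Masked diffusion

Here states are partially masked strings of length $H$ over an alphabet $\Sigma$. One position is revealed per step, and we have list access.

**Theorem 6.** *Suppose that for every $\beta\le\eta$, $V_\beta$ is uniformly within $\zeta$ of a sum of $m$ functions, each depending on at most $k\ge1$ unknown positions. Put $s=m(2|\Sigma|+2)^k$. If $\zeta\le1/(3200s^2(\Lambda+2))$, one can sample within total variation $\varepsilon$ of any $P_{\beta,z}$ in time $\mathrm{poly}(H,s,\Lambda,1/\varepsilon)$.*

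For a fixed alphabet, this is polynomial for interactions of order $O(\log H)$. It covers polynomial-size ensembles of decision trees of that depth. Listing all such interactions as linear features would take dimension $H^{\Theta(\log H)}$.

## 7 Conclusion

With resets and one-step coverage, efficient guidance from all states and at all strengths is equivalent to optimistic online learning of the optimal classifier. The expert that such a learner needs can be simulated.

The results concern discrete-time samplers, and the polynomial exponents are large. The network theorem needs near-realizability well outside the data region. We prove no guarantee for general deep networks, and we do not characterize guidance from the initial state alone.

## Appendix

Appendix A proves the reduction, Appendix B the applications, and Appendix C the lower bounds.

## A Proof of Main Theorem

### A.1 One run

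**Lemma 7.** *Let $\alpha,\delta\in(0,1)$ and $N\ge1024\,CM^4H^3/(\alpha^2\delta)$. Fix a set $E$ of paths. Predictions may depend arbitrarily on the past. Outside an event of probability $2\delta$, either some prediction in the run is below $V_\beta-\ln M$, or all of the following hold.*

1. *If the run passes, then $|\ln Y-V_\beta(z)|\le\alpha$. Conditionally on the run, the returned path lies in $E$ with probability within $\alpha$ of $P_{\beta,z}(E)$.*
2. *If the run fails, the prediction selected for complaint exceeds $V_\beta+\ln M+1$ with conditional probability at least $1/2$.*
3. *If no prediction exceeds $V_\beta+\ln M$, the run passes.*

*Proof.* For a partial path $\pi$, let $h_E(\pi)$ be the prior expectation of $e^{\beta r}\mathbf 1_E$ given $\pi$. It lies between $0$ and the value of $v_\beta$ at the endpoint. For the list at step $t$, put

$$
S_t(E)=\sum_i a_ih_E(\pi_i),\qquad S_t=\sum_i a_iv_\beta(z_i).
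$$

Their initial values are $v_\beta(z)P_{\beta,z}(E)$ and $v_\beta(z)$, and $S_H=Y$.

Condition on everything through the predictions at step $t$. Then $S_{t+1}(E)$ is the average of $N$ independent copies of

$$
\omega=A_te^{-U_i}\sum_{z'}\nu_{z_i}(\{z'\})\,h_E(\pi_iz'),
$$

where $i$ is the drawn index. Its mean is $S_t(E)$. If these predictions are at least $V_\beta-\ln M$, then $e^{-U_i}v_\beta(z_i)\le M$, and Assumption 1 gives $\mathbb E\omega^2\le CM^2A_t^2$.

Let $\varepsilon_0=\alpha/(32M)$. By Chebyshev's inequality, $|S_{t+1}(E)-S_t(E)|>\varepsilon_0A_t/H$ has conditional probability at most $\delta/H$. Take a union bound over steps, both for $E$ and for the set of all paths. With $A^*=\max_tA_t$, we obtain

$$
|S_t(E)-S_H(E)|\le\varepsilon_0A^*,\qquad |S_t-Y|\le\varepsilon_0A^*\qquad\text{for all }t. \tag{2}
$$

Let $t^*$ attain $A^*$.

*Part 1.* Passing gives $\varepsilon_0A^*\le\alpha Y/2$. Hence $|v_\beta(z)/Y-1|\le\alpha/2$, which bounds the logarithm. The two bounds in (2) at the initial step also give $|S_H(E)/Y-P_{\beta,z}(E)|\le\alpha$.

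*Part 2.* Failing gives $S_{t^*}\le Y+\varepsilon_0A^*\le A^*/(8M)$. For the selected index, the mean of $v_\beta(z_i)e^{-U_i}$ is $S_{t^*}/A^*$. By Markov's inequality, this quantity is at most $1/(4M)$ with probability at least $1/2$. Finally, $\ln4>1$.

*Part 3.* Here $A^*\le MS_{t^*}\le MY+A^*/32$, so the run passes. ∎

### A.2 Proof of Theorem 1

Write $K=\lceil\Lambda\rceil$.

**(a) ⇒ (b).** The learner outputs the algorithm of (a), with $\varepsilon=1/K$.

**(b) ⇒ (c).** Use expert answers as the predictions in a run, with $M=3$. By parts 1 and 3 of Lemma 7, this samples $P_{\beta',z}$, for any $\beta'\le\beta$, to any inverse-polynomial total variation error.

Train $O(\ln(2K))$ independent samplers at each strength $j\beta/K$, $0\le j<K$. Simulate their demonstrations with total error at most $1/10$. With probability at least $2/3$, a majority of the samplers at every strength satisfy (b). Assume this.

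The mean reward $\mu_{\beta'}(z)$ under $P_{\beta',z}$ equals $\partial_{\beta'}V_{\beta'}(z)$. It lies in $[-R_{\max},0]$ and is nondecreasing in $\beta'$, since its derivative is a variance. As $V_0=0$,

$$
\Big|V_\beta(z)-\frac\beta K\sum_{j<K}\mu_{j\beta/K}(z)\Big|\le\frac{\beta R_{\max}}K\le1 .
$$

A successful sampler has mean reward within $R_{\max}/K$ of the truth. Take polynomially many draws from each sampler at $z$, and use the median of their empirical means at each strength. With probability at least $2/3$, all $K$ medians have error at most $2R_{\max}/K$. The resulting sum estimates $V_\beta(z)$ within $3$ and uses no expert.

**(c) ⇒ (d).** Train $O(\ln(2/\delta))$ estimators independently, so that a majority are correct with probability at least $1-\delta/2$. To predict, run each one $O(\ln(2J/\delta))$ times with fresh randomness, and take the median of their medians. With probability at least $1-\delta$, all $J$ predictions have error $O(\ln n)$. Ignore complaints, and take $M$ to be a large enough polynomial.

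**(d) ⇒ (a).** Use Algorithm 1, with $\alpha=\min\{1/M,\varepsilon/2\}$ and the least $N$ allowed by Lemma 7. We choose $J$ and $\delta$ at the end. Put

$$
M'=8\big(M+\lceil\ln(1/\delta)\rceil\big),
$$

and halt with an arbitrary output if a learner receives $M'$ complaints.

Each learner makes at most $M(M'+1)$ expert queries. Every run either completes a call or produces a complaint. The number of runs is therefore at most

$$
I=1+K\big(M'+M(M'+1)\big),
$$

and the number of predictions is at most $IHNn$.

Fix a set $E$ of paths for the outermost call. We bound the probability that each of the following is the first failure.

- *The exceptional event of Lemma 7 occurs in some run.* This has probability at most $2I\delta$.
- *A learner does not succeed.* Before the first failure, all predictions of $\mathcal L_j$ are at least $V_{\beta_j}-\ln M$. By (1), they are at least $V_\beta-\ln M$ at each strength $\beta$ that $\mathcal L_j$ serves. By part 1 of Lemma 7, every simulated answer so far has tolerance $1/M$. The learners' guarantees thus apply, and the probability is at most $K\delta$.
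- *A learner receives $M'$ complaints, of which at most $M$ are valid.* By part 2 of Lemma 7 and (1), each complaint before the first failure is valid with conditional probability at least $1/2$. The Azuma–Hoeffding inequality bounds the probability by $Ke^{-M'/4}\le K\delta$.

If no failure occurs, the outermost call returns from a passing run. By part 1 of Lemma 7,

$$
\big|\Pr(\text{output}\in E)-P_{\beta,z}(E)\big|\le\alpha+2(I+K)\delta .
$$

It remains to ensure $2(I+K)\delta\le\varepsilon/2$ and $IHNn\le J$. Take $\delta=J^{-1/2}$. Since $M=\mathrm{poly}(n,\ln J)$, both requirements have the form $\mathrm{poly}(n,1/\varepsilon,\ln J)\le\sqrt J$. They hold for some $J=\mathrm{poly}(n,1/\varepsilon)$. The running time is then polynomial, and $E$ was arbitrary. ∎

### A.3 Proof of Proposition 2

Train for $t=H-1,\dots,0$, amplifying each learner as in (c) ⇒ (d). Answer a query at step $t$ by one run that uses the estimators for later steps. Choose a polynomial $M$ such that $\ln M$ bounds their errors.

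The prediction at the starting state cancels from all weights. We may therefore omit it, along with the passing test, and regard it as exact in the analysis. Parts 1 and 3 of Lemma 7 give the required tolerance with any inverse-polynomial failure probability.

There are $H$ stages of polynomial cost, since the learned estimators make no expert queries. One more run produces the sample. A union bound over the training failures, predictions and runs completes the proof. ∎

## B Proofs for the Applications

**Lemma 8.** *Let $f\in\mathcal N(m,B,L,\gamma)$, $R\ge2\cdot10^7m^4d^{3/2}B/\gamma$ and $0<\varepsilon\le1$. There is $\tau=1/\mathrm{poly}(d,m,L,R,1/\varepsilon)$ for which the following holds. From queries in the ball of radius $R$, with adversarial error at most $\tau$, a polynomial-time algorithm finds a function uniformly within $\varepsilon$ of $f$ on that ball, with probability at least $0.9$.*

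*Proof.* **A line that separates the units.** Draw independent $a,u\sim N(0,I_d)$, and write $u_i=\langle w_i,u\rangle$. With probability at least $0.9$,

$$
\|a\|,\|u\|\le10\sqrt d,\qquad |u_i|\ge\frac1{20m},\qquad
\Big|\Big\langle a,\frac{w_i}{u_i}-\frac{w_j}{u_j}\Big\rangle\Big|\ge\frac{\gamma}{100m^2\sqrt d}\quad(i\ne j).
$$

The three failure probabilities are at most $0.02$, $0.04$ and $0.04$. The first uses Markov's inequality, and the others use $\Pr(|N(0,1)|\le y)\le0.8y$. For the third, condition on $u$. The vector paired with $a$ has a component orthogonal to $w_j$ of length at least $\gamma/\|u\|$.

Put $x(s)=\rho a+su$, where $\rho=5000m^3\sqrt d\,B/\gamma$. The intervals

$$
I_i=\{s:|\langle w_i,x(s)\rangle|\le B\}
$$

have half-length at most $20mB$, and their centers are at least $50mB$ apart. They lie in $(-S,S)$, where $S=201m\sqrt d\,\rho$. Also $\|x(s)\|\le R-1$ for $|s|\le S$.

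**Reconstruction from exact gradients.** Reflect units so that every $u_i>0$. Move affine terms into $b_0$ and $b$ so that $\sigma_i=0$ on $(-\infty,-B]$.

Divide $[-S,S]$ into $\lceil2S/h\rceil$ equal cells, where $h=\varepsilon/(40m\sqrt d\,BL)$. Let $x_0,x_1,\dots$ be the corresponding points on the line, and $G_k=\nabla f(x_k)$. Every unit vanishes near $x_0$, so

$$
f(x)=f(x_0)+\langle G_0,x-x_0\rangle+\sum_i\int\sigma_i''(y)\,(\langle w_i,x\rangle-y)_+\,dy. \tag{3}
$$

A cell meets at most one $I_i$. Thus $D_k=G_{k+1}-G_k$ is either zero or $\lambda_kw_i$, where $\lambda_k$ is the integral of $\sigma_i''$ from $\langle w_i,x_k\rangle$ to $\langle w_i,x_{k+1}\rangle$. Define

$$
\Psi(D,y)=\tfrac12\langle D,y\rangle+\tfrac12\operatorname{sgn}(\langle D,u\rangle)\,|\langle D,y\rangle| .
$$

Because $u_i>0$, we have $\Psi(\lambda w_i,y)=\lambda\langle w_i,y\rangle_+$. Consequently

$$
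f(x_0)+\langle G_0,x-x_0\rangle+\sum_k\Psi(D_k,x-x_k) \tag{4}
$$

is obtained from (3) by moving each threshold $y$ by at most $h\|u\|$. It differs from $f$ by at most $h\|u\|\cdot2BLm\le\varepsilon/2$.

**Noise.** Estimate each $G_k$ by forward differences with step $\sqrt\tau$. Since $\|\nabla^2f\|_{\mathrm{op}}\le mL$, the resulting $\hat G_0$ and $\hat D_k$ have error at most $\Delta=6mL\sqrt{d\tau}$.

If $\langle\hat D_k,u\rangle$ and $\langle D_k,u\rangle$ have the same sign, $\Psi$ changes by at most $\Delta\|y\|$. Otherwise $|\langle D_k,u\rangle|\le\Delta\|u\|$, so $\|D_k\|\le200m\sqrt d\,\Delta$. As $|\Psi(D,y)|\le\|D\|\|y\|$, the change is then at most $401m\sqrt d\,\Delta\|y\|$.

Output (4) with the estimated quantities. On the ball, $\|x-x_k\|\le2R$, so the additional error is at most

$$
\tau+2R\Delta+\lceil2S/h\rceil\cdot802m\sqrt d\,R\Delta .
$$

Since $B,S\le R$, this is at most $\varepsilon/2$ for a suitable inverse-polynomial $\tau$. ∎

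**Proof of Theorem 4.** Choose $p$ so that $2/p$ is an admissible tolerance in Lemma 8. A query to $V_\eta(t,\cdot)$ with tolerance $1/p$ is then an admissible query to the approximating network.

Lemma 8 with accuracy $1$ gives an estimator with uniform error at most $2$. Proposition 2 proves part 1.

For part 2, use accuracy $\varepsilon/(2H)$ in the same construction, enlarging $p$ if necessary to absorb $\zeta$ into this error. Take pointwise medians of independent runs of the learner, and set $U=\eta r$ at terminal states. With probability at least $1-\varepsilon$, we have $\|U-V_\eta\|_\infty\le\varepsilon/(2H)$. Each guided transition then has density at most $e^{\varepsilon/H}$ relative to the optimal one. The path divergence is at most $\varepsilon$, and so is the output divergence. ∎

**Proof of Theorem 6.** We verify (c) by the method of Kushilevitz and Mansour (1993).

Encode each symbol, including the mask, through a surjection from $\lceil\log_2(|\Sigma|+1)\rceil$ bits. The approximating function $f$ then has at most $s$ nonzero Walsh coefficients, and $|f|\le\Lambda+1$.

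Put $\theta=1/(4s)$. For a frequency prefix $\kappa$, the total squared weight of the coefficients extending it is

$$
\mathbb E\big[f(x,y)f(x',y)\chi_\kappa(x\oplus x')\big],
$$

where $x,x',y$ are independent and uniform, and $\chi_\kappa$ is the Walsh character. By the bound on $\zeta$, an expert of inverse-polynomial tolerance evaluates $f$ within $\theta^2/(100(\Lambda+2))$. Polynomially many queries therefore estimate each such weight within $\theta^2/4$, with high probability.

Extend prefixes one bit at a time, keeping those with estimated weight at least $\theta^2/2$. Each kept prefix has nonzero weight, so at most $s$ are kept at each length. Every coefficient of magnitude at least $\theta$ survives.

Estimate the surviving coefficients within $\theta$. The resulting function is uniformly within $2s\theta+\zeta<1$ of $V_\beta$. Since $C=1$, Theorem 1 applies. ∎

## C Lower Bounds

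**Proof of Proposition 3.** The prior reveals $H$ uniform bits from left to right, with list access. For a hidden string $u$, let $r_u(x)=-\mathbf 1\{x\ne u\}$, and take $\eta=2H$.

Then $V_\beta=-\beta$ except on prefixes of $u$, and $V_\beta$ is nondecreasing along those prefixes. The learner predicts $-\beta$. An error larger than $1$ identifies a prefix of $u$. At most $2H$ expert queries of tolerance $1/4$ extend it to $u$, after which all predictions are exact.

On the other hand, $p^\star(u)\ge(1+2^He^{-2H})^{-1}\ge3/4$. A successful sampler must therefore output $u$ with probability at least $1/4$. For uniform $u$, an algorithm making $Q$ reward queries does so with probability at most $(Q+1)2^{-H}$. ∎

**Proof of Proposition 5.** Take $H=\eta^2$, $R=\eta^3$, $X_0=0$ and

$$
X_{t+1}=\Pi_R\Big(\sqrt{1-\eta^{-2}}\,X_t+\eta^{-1}\xi_t\Big),\qquad \xi_t\sim N(0,I_d),
$$

where $\Pi_R$ is projection onto the ball. Fix a smooth nondecreasing $\psi$ equal to $-1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a unit vector $u$, let $r_u(x)=\psi(\langle u,x\rangle-\sqrt\eta)$.

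*Theorem 4 applies.* From any point of the ball, projection occurs only if $\|\xi_t\|>\eta^2/2$. This has probability $e^{-\Omega(\eta^4)}$. Since $v_\eta\ge e^{-\eta}$, the function $V_\eta(t,x)$ is uniformly within $e^{-\Omega(\eta^4)}$ of $g_t(\langle u,x\rangle)$, where

$$
g_t(y)=\ln\mathbb E\exp\big(\eta\psi(c_ty+s_t\xi-\sqrt\eta)\big),\qquad \xi\sim N(0,1),
$$

for some $c_t\in[1/2,1]$ and $s_t\le1$.

Differentiating gives $|g_t'|=O(\eta)$, so $C=O(1)$. It also gives

$$
g_t''=c_t^2\big(\mathbb E^*[\eta\psi'']+\mathrm{Var}^*[\eta\psi']\big),
$$

where $*$ denotes the tilted law of $\xi$. That law has density at most $e^\eta$, and both derivatives of $\psi$ vanish outside $[0,1]$. Thus $|g_t''|=O(\eta^2)$ everywhere, and $|g_t''(y)|\le O(\eta^2)\,e^{\eta-y^2/32}$ for $|y|\ge\eta$.

Multiply $g_t''$ by a continuous cutoff that equals one on $[-\eta,\eta]$ and zero outside $[-2\eta,2\eta]$, keeping $g_t(0)$ and $g_t'(0)$. This changes $g_t$ by $e^{-\Omega(\eta^2)}$ on $[-R,R]$. The hypotheses therefore hold with $m=\gamma=1$, $B=2\eta$, $L=O(\eta^2)$ and $\zeta=e^{-\Omega(\eta^2)}$.

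*The target lies in a cap.* Without projection, $X_H\sim N(0,\sigma^2I_d)$ with $1-1/e\le\sigma^2\le1$. Hence, for large $\eta$,

$$
\Pr(\|X_H\|>2\sqrt d)\le2e^{-2\eta},\qquad \Pr(\langle u,X_H\rangle\ge\sqrt\eta+1)\ge e^{-0.9\eta}.
$$

It follows that $p^\star$ gives mass at least $1-2e^{-\eta}-e^{-0.1\eta}\ge3/4$ to

$$
\mathcal K_u=\{x:\|x\|\le2\sqrt d,\ \langle u,x\rangle>\sqrt\eta\}.
$$

*The cap is hard to find.* For fixed $x$ and uniform $u$, the spherical cap bound $\Pr(u_1\ge y)\le e^{-dy^2/2}$ gives $\Pr(x\in\mathcal K_u)\le e^{-\eta/8}$.

Run the algorithm against the constant reward $-1$. Its $Q$ queries and its output are then independent of $u$. The real execution agrees with this one until a query lands in $\mathcal K_u$. So the real output lies in $\mathcal K_u$ with probability at most $(Q+1)e^{-\eta/8}$. Total variation at most $1/2$ requires this probability to be at least $1/4$. ∎
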